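\documentclass[envcountsect,runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\setR}{{\mathcal R}}
\newcommand{\setC}{{\mathcal C}}
\newcommand{\Ud}{U^{(d)}}
\newcommand{\Us}{U^{(s)}}
\newcommand{\eps}{\varepsilon}
\newtheorem{assumption}{Assumption}

\title{Neutral-Stable Community Structures and Social Exclusion: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Neutral-Stable Community Structures: A Short Proof}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Li, Carrington and Marbach studied social exclusion in a game where producers
and consumers of content form communities on a circle of topics. Interest
decays linearly to zero with distance, and the ability to produce is constant.
They considered equally spaced interval communities and perturbed the border
between two neighbors. Their theorem says that equilibria which exclude some
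consumers are neutral-stable, while equilibria which exclude nobody are neither
stable nor neutral-stable if the communities are below a critical size. We give
a short, self-contained proof. The first statement follows from a non-increasing
$\ell^1$ norm, and the second from one explicit trajectory. In the same setting
we also show that the equilibrium without exclusion is neutral-stable at exactly
the critical size.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An individual is socially excluded when none of the communities on offer is
worth joining. One can ask a) whether this can happen in an equilibrium in which
everybody chooses freely, and b) whether such an equilibrium survives small
changes in membership. For a model of content exchange on a circle, with
linearly decaying interest and constant ability to produce, Carrington and
Marbach~\cite{cm} answered the first question, and Li, Carrington and
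Marbach~\cite{lcm} the second.

The main theorem of~\cite{lcm} concerns equally spaced interval communities in
which the border between two neighbors is perturbed. If gaps of excluded
consumers separate the communities, the equilibrium is neutral-stable: the
consumers return to their places, and the producers become indifferent between
the two communities. If there are no gaps and the communities are below a
critical size, the equilibrium is neither stable nor neutral-stable. The proof
in~\cite{lcm} goes through eighteen lemmas.

In this paper we prove the same theorem, under the same assumptions, from one
elementary formula for the utilities and two observations. Without gaps, an
explicit exponential solution starts arbitrarily close to the equilibrium and
remains exact until one community has no producers left. With gaps, the sum of
the absolute displacements of the borders cannot increase once it is small.
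Beyond calculus we use only the basic existence and uniqueness theorem for
differential equations. The second observation also settles the critical size,
which~\cite{lcm} does not treat.

Section~\ref{sec:related} compares the two proofs. Section~\ref{sec:background}
recalls the game, and Section~\ref{sec:model} the perturbation model.
Section~\ref{sec:results} states the results. The whole proof of the theorem is
in Appendices~\ref{app:utilities}--\ref{app:stable}, and
Appendix~\ref{app:critical} treats the critical size.

\section{Related Work}
\label{sec:related}

For social exclusion in the social and health sciences, see the
survey~\cite{who}. A game-theoretic model of information communities on a circle
was proposed by Marbach~\cite{marbach}. The equilibria considered here were found
in~\cite{cm}. The border dynamics, the two notions of stability and the theorem
itself are due to~\cite{lcm}, which contains the only earlier proof that we know.

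The dynamics are not smooth, because an agent disregards any community that
offers negative utility. Much of the work in~\cite{lcm} goes into controlling the
signs of the utilities along general trajectories for all time. Instability is
then obtained by contradiction at a first crossing time. Neutral stability is
obtained from four convergence lemmas, one for each consumer border and each
sign. These assume a bound on the producer border, which is afterwards recovered
by integrating the resulting decay estimates.

We check signs only on an explicit set of states, and then see at once that the
relevant solutions lie in that set. The reduced equations that hold there are
not new. Our system~\eqref{eq:linear} is that of \cite[Lemma~B.8]{lcm}, and the
formulas behind~\eqref{eq:gap} appear in \cite[Lemma~B.9 and Appendix~C]{lcm}. We
derive both from the definitions. Lemma~B.8 asserts the linear system for all
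$t\geq0$, which is more than can hold, since its positive solutions are
unbounded. We therefore determine how long it is valid along our trajectory, and
what happens afterwards.

The tools that replace those lemmas are classical. Following an unstable
eigenvector is a textbook device. Bounding the speed of a trajectory by the rate
of decrease of another quantity is the idea behind the arc-length Lyapunov tests
of Bhat and Bernstein~\cite{bb}. That producers choose the midpoint of their
audience is known from~\cite{cm,lcm}; we reprove it by the usual ``bathtub''
argument~\cite{ll}.

\section{Background}
\label{sec:background}

We recall the part of the model of~\cite{cm} that is needed, as presented
in~\cite{lcm}. Topics are points of the circle $\setR=[-L,L)$ with distance
$d(x,y)=\min\{|x-y|,\,2L-|x-y|\}$. One consumer and one producer sit at each
point. If consumer $y$ reads an item on topic $x$ made by producer $z$, each of
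the two is credited with
\[
  g(d(x,z))\,f(d(x,y))-c .
\]
Here $f$ measures interest, $g$ measures ability, and $c>0$ is the cost of
reading.

\subsection{Community $C=(C_d,C_s)$}

A community has a set $C_d$ of consumers and a set $C_s$ of producers. Each
consumer has an attention budget $E_p\in(0,1]$, and each producer has a
production budget $E_q>0$. If the members spend their whole budgets in $C$, and
producer $z$ works on topic $x^*(z)$, the utilities of a consumer $y$ and of a
producer $z$ are
\begin{align*}
 \Ud_C(y)&=E_pE_q\int_{C_s}\big[g(d(x^*(z),z))f(d(x^*(z),y))-c\big]\,dz,\\
 \Us_C(z)&=E_pE_q\int_{C_d}\big[g(d(x^*(z),z))f(d(x^*(z),y))-c\big]\,dy.
\end{align*}
Each producer chooses $x^*(z)$ to maximize $\Us_C(z)$. An agent who joins no
community receives~$0$.

\subsection{Community Structure $\setC(L_C,l_d)$}

Fix an integer $N\geq2$, put $L_C=L/N$, and let $0<l_d\leq L_C$. In particular
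$2L_C\leq L$. The structure $\setC(L_C,l_d)$ has $N$ communities whose centers are
$2L_C$ apart. The community with center $m$ has consumers $[m-l_d,m+l_d)$ and
producers $[m-L_C,m+L_C)$. Thus some consumers are excluded precisely when
$l_d<L_C$.

\subsection{Nash Equilibria $\setC(L_C,l_d)$}

A structure is a Nash equilibrium if no agent gains by reallocating its budget.
The following assumption of~\cite{cm,lcm} is in force throughout.

\begin{assumption}\label{ass:fg}
We have $f(r)=\max\{0,f_0-ar\}$ and $g(r)=g_0$, where $a>0$,
$f_0,g_0\in(0,1]$ and $f_0g_0>c$.
\end{assumption}

Put
\[
 \eta=\frac{c}{ag_0},\qquad b=\frac{f_0}{a}-\eta>0,\qquad
 h(r)=\max\{b-r,-\eta\}.
\]
Then $g_0f(r)-c=ag_0h(r)$, so $b$ is the distance at which a reader breaks even.
By~\cite{cm} (see \cite[Propositions~3.1 and~3.2]{lcm}), $\setC(L_C,l_d)$ is a
Nash equilibrium if and only if
\begin{equation}\label{eq:nash}
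 l_d=L_C\leq b\qquad\text{or}\qquad l_d=b<L_C .
\end{equation}
This list tells us which structures to examine; it plays no part in the analysis
of their dynamics.

\section{Stable and Neutral-Stable Nash Equilibria $\setC(L_C,l_d)$}
\label{sec:model}

We now state the perturbation model of \cite[Section~4]{lcm}, writing
$u,v,s_1,s_2$ for the functions called
$\delta_{dl},\delta_{dr},\delta_{sl},\delta_{sr}$ there. Take two neighboring
communities $C^1$ and $C^2$, centered at $-L_C$ and $L_C$, and displace the
endpoints that face each other:
\begin{align*}
 C^1_d&=[-L_C-l_d,\;y_1), & y_1&=-L_C+l_d+u, & C^1_s&=[-2L_C,\;s_1),\\
 C^2_d&=[y_2,\;L_C+l_d),  & y_2&=L_C-l_d+v,  & C^2_s&=[s_2,\;2L_C).
\end{align*}
An interval whose endpoints have met or crossed is empty. An initial
perturbation is \emph{admissible} if $s_1=s_2$, and in addition $y_1=y_2$ when
$l_d=L_C$, and $y_1<y_2$ when $l_d<L_C$.

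Let $\Ud_i$ and $\Us_i$ be the utilities in $C^i$ divided by the constant
$E_pE_qag_0$. This normalization only changes the unit of time below. Since $g$
is constant, the producer utility does not depend on the producer's position:
\begin{equation}\label{eq:U}
 \Us_i=\max_{x\in\setR}\int_{C^i_d}h(d(x,y))\,dy,\qquad
 \Ud_i(y)=\int_{C^i_s}h(d(x_i^*(z),y))\,dz ,
\end{equation}
where $x_i^*(z)$ is the maximizer chosen by producer $z$. Each border moves at a
velocity given by comparing its agent's utility with the best alternative. With
$w^+=\max\{0,w\}$, the equations are
\begin{align}
 \dot u&=\Ud_1(y_1)-\Ud_2(y_1)^+, &
 \dot v&=\Ud_1(y_2)^+-\Ud_2(y_2),\label{eq:cons}\\
 \dot s_1&=\Us_1-\big(\Us_2\big)^+, &
 \dot s_2&=\big(\Us_1\big)^+-\Us_2 .\label{eq:prod}
\end{align}

For $\delta>0$, a \emph{$\delta$-trajectory} is a solution of
\eqref{eq:cons}--\eqref{eq:prod} with an admissible initial value in
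$(0,\delta]^4$. One of its coordinates \emph{returns} if it lies in $[0,\delta]$
for all $t\geq0$ and tends to $0$ as $t\to\infty$. In this language,
Definitions~4.1 and~4.2 of~\cite{lcm} read as follows.

\begin{definition}\label{def:stable}
A Nash equilibrium $\setC(L_C,l_d)$ is stable if, for some $\delta>0$, all four
coordinates of every $\delta$-trajectory return.
\end{definition}

\begin{definition}\label{def:neutral}
A Nash equilibrium $\setC(L_C,l_d)$ is neutral-stable if, for some $\delta>0$,
one of the following holds.
\begin{enumerate}
\item Along every $\delta$-trajectory, $u$ and $v$ return, and
\[ \lim_{t\to\infty}\Us_1=\lim_{t\to\infty}\Us_2>0. \]
\item Along every $\delta$-trajectory, $s_1$ and $s_2$ return, and every consumer
$y$ of the two communities has
\[ \lim_{t\to\infty}\Ud_1(y)=\lim_{t\to\infty}\Ud_2(y)>0. \]
\end{enumerate}
\end{definition}

\section{Results}
\label{sec:results}

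The first sentences of the next two propositions make up the main theorem
of~\cite{lcm} (Propositions~5.1 and~5.2 there). The second sentences record what
our proofs give in addition. We begin with the equilibria that exclude nobody.

\begin{proposition}\label{prop:unstable}
Under Assumption~\ref{ass:fg}, a Nash equilibrium $\setC(L_C,l_d)$ with
$l_d=L_C<b$ is neither stable nor neutral-stable. There are arbitrarily small
positive admissible perturbations after which $C^2$ loses all its producers in
finite time.
\end{proposition}
The proof is in Appendix~\ref{app:unstable}. Next come the equilibria with
excluded consumers.

\begin{proposition}\label{prop:stable}
Under Assumption~\ref{ass:fg}, a Nash equilibrium $\setC(L_C,l_d)$ with
$l_d=b<L_C$ is neutral-stable. After any admissible perturbation, of arbitrary
signs, with
\[ |u|+|v|+|s_1|<2\min\{b,\;L_C-b,\;\eta\}, \]
the sum on the left never increases, and $u$ and $v$ tend to $0$ monotonically
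and exponentially fast.
\end{proposition}
The proof is in Appendix~\ref{app:stable}. The last result completes the
classification, and is not needed for the two above.

\begin{proposition}\label{prop:critical}
Under Assumption~\ref{ass:fg}, a Nash equilibrium $\setC(L_C,l_d)$ with
$l_d=L_C=b$ is neutral-stable. None of the equilibria in~\eqref{eq:nash} is
stable in the sense of Definition~\ref{def:stable}.
\end{proposition}
The proof is in Appendix~\ref{app:critical}.

Together, the propositions say that an equilibrium in~\eqref{eq:nash} is
neutral-stable exactly when $l_d=b$. Within this family, neutral stability
therefore forces exclusion except when $L_C=b$, which requires $L/b$ to be an
integer.

\section{Conclusions}
\label{sec:conclusions}

Both halves of the theorem come from one formula: a producer whose audience has
half-length $r$ earns $b^2-(b-r)^2$, in the range given by
Lemma~\ref{lem:utilities}. For $r<b$ this has positive slope. A community that
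gains consumers then attracts producers, who attract more consumers. At $r=b$ the
slope is zero, so producers react only to second order, and the consumer borders
settle before the producer border has moved far.

Like the theorem of~\cite{lcm}, our results are limited to the functions of
Assumption~\ref{ass:fg} and to perturbations between one pair of neighbors. We
have not treated more general $f$ and $g$, or the simultaneous motion of all
borders.

\begin{thebibliography}{9}

\bibitem{bb}
Bhat, S.P., Bernstein, D.S.: Arc-length-based Lyapunov tests for convergence and
stability with applications to systems having a continuum of equilibria.
Math. Control Signals Syst. \textbf{22}, 155--184 (2010)

\bibitem{cm}
Carrington, M., Marbach, P.: Community structures in information networks.
In: International Conference on Game Theory for Networks, pp. 119--127.
Springer (2019)

\bibitem{lcm}
Li, B., Carrington, M., Marbach, P.: Stable community structures and social
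exclusion. arXiv:2007.14515 (2020)

\bibitem{ll}
Lieb, E.H., Loss, M.: Analysis, 2nd edn., Theorem~1.14.
American Mathematical Society (2001)

\bibitem{marbach}
Marbach, P.: Modeling and analysis of information communities.
arXiv:1511.08904 (2015)

\bibitem{who}
Mathieson, J., Popay, J., Enoch, E., Escorel, S., Hern\'andez, M., Johnston, H.,
Rispel, L.: Social exclusion: meaning, measurement and experience and links to
health inequalities. A review of literature.
WHO Social Exclusion Knowledge Network (2008)

\end{thebibliography}

\appendix

\section{Properties of the Utilities}
\label{app:utilities}

Let $r_i$ and $m_i$ be the half-length and the midpoint of $C^i_d$, and let $n_i$
be the length of $C^i_s$. Until the arc in question vanishes or fills the circle,
\begin{align*}
 r_1&=l_d+u/2, & m_1&=-L_C+u/2, & n_1&=2L_C+s_1,\\
 r_2&=l_d-v/2, & m_2&=L_C+v/2,  & n_2&=2L_C-s_2 .
\end{align*}

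\begin{lemma}\label{lem:utilities}
If $0<r_i<\min\{L,\,b+\eta\}$, then
\[
 \Us_i=b^2-(b-r_i)^2\qquad\text{and}\qquad \Ud_i(y)=n_i\,h(d(m_i,y)).
\]
In particular, $\Ud_i(y_i)=n_i(b-r_i)$.
\end{lemma}

\begin{proof}
Fix a topic $x$, and let $A$ be the open arc of half-length $r_i$ centered at
$x$. The function $h(d(x,\cdot))$ exceeds $h(r_i)$ on $A$ and is at most $h(r_i)$
elsewhere. The sets $A\setminus C^i_d$ and $C^i_d\setminus A$ have equal length,
which is positive unless $x=m_i$, because $0<r_i<L$. Hence
\[
 \int_{C^i_d}h(d(x,y))\,dy\;\leq\;\int_Ah(d(x,y))\,dy
 =2\int_0^{r_i}(b-r)\,dr=b^2-(b-r_i)^2,
\]
with equality exactly when $x=m_i$. So every producer chooses $m_i$, and the
formulas follow from~\eqref{eq:U}.\qed
\end{proof}

Where the lemma applies to both communities, the right-hand sides of
\eqref{eq:cons}--\eqref{eq:prod} are locally Lipschitz. Solutions there exist
locally and are unique.

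\section{Proof of Proposition~\ref{prop:unstable}}
\label{app:unstable}

Let $l_d=L_C<b$ and put $k=b-L_C>0$. Consider the states with
\begin{equation}\label{eq:region}
 u=v,\qquad s_1=s_2=s,\qquad 0<u<2\min\{k,L_C\},\qquad 0<s\leq2L_C .
\end{equation}
At such a state $y_1=y_2$ and $0<r_2<r_1<\min\{b,L\}$. By
Lemma~\ref{lem:utilities}, every utility in \eqref{eq:cons}--\eqref{eq:prod} is
non-negative. The four equations therefore reduce to two:
\begin{equation}\label{eq:linear}
\begin{aligned}
 \dot u&=(2L_C+s)(k-u/2)-(2L_C-s)(k+u/2)=2(ks-L_Cu),\\
 \dot s&=(k+u/2)^2-(k-u/2)^2=2ku .
\end{aligned}
\end{equation}
Let $\theta$ be the positive root of $k\theta^2+L_C\theta=k$. For any
$\eps\in(0,2L_C)$, the functions
\[
 s(t)=\eps\,e^{2k\theta t},\qquad u(t)=\theta\,s(t)
\]
solve~\eqref{eq:linear}. The equation for $\theta$ shows that $\theta<1$ and
$L_C\theta<k$, so $s\leq2L_C$ implies $u<2\min\{k,L_C\}$. Thus these functions
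satisfy~\eqref{eq:region}, and solve the full system, up to the finite time $T$
at which $s=2L_C$. At that time $C^2$ has no producers left.

If the equations are run beyond $T$, no border turns back. While $C^2_s$ is empty
we have $\Ud_2\equiv0$, and both consumer borders move with velocity
$\dot u=n_1(k-u/2)$. So $u$ increases and stays below $2k$. Then $r_2<r_1<b$,
which gives $\Us_1>\Us_2\geq0$ (with $\Us_2=0$ once $C^2_d$ is empty). Hence $s$
increases, and $C^2_s$ stays empty. Should $C^1_d$ come to fill the circle, the
lemma no longer applies to it. But then $C^2_d$ is empty and $b>L$, so $h$ is
positive at every distance and all four velocities remain positive.

Thus none of the four coordinates tends to $0$. The initial value
$(\theta\eps,\theta\eps,\eps,\eps)$ is admissible, and it lies in $(0,\delta]^4$
whenever $\eps\leq\delta$. Definition~\ref{def:stable} and both parts of
Definition~\ref{def:neutral} therefore fail for every $\delta>0$.\qed

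\section{Proof of Proposition~\ref{prop:stable}}
\label{app:stable}

Let $l_d=b<L_C$ and put $\rho=2\min\{b,L_C-b,\eta\}$, so that $\rho\leq L_C$.
Consider the states with $s_1=s_2=s$ and
\[
 V:=|u|+|v|+|s|<\rho .
\]
At such a state $|r_i-b|<\rho/2$, so Lemma~\ref{lem:utilities} applies and gives
\[
 \Us_1=b^2-u^2/4>0,\qquad \Us_2=b^2-v^2/4>0 .
\]
The two equations~\eqref{eq:prod} thus coincide, and they preserve $s_1=s_2$.
The distances $d(y_1,m_2)$ and $d(y_2,m_1)$ equal $2L_C-b$ at the equilibrium, and
the perturbation changes them by at most $V<2(L_C-b)$. They therefore exceed $b$,
and the positive parts in~\eqref{eq:cons} vanish. What remains is
\begin{equation}\label{eq:gap}
 \dot u=-\Big(L_C+\frac s2\Big)u,\qquad
 \dot v=-\Big(L_C-\frac s2\Big)v,\qquad
 \dot s=\frac{v^2-u^2}{4}.
\end{equation}
Since $|u|,|v|,|s|<L_C$, the functions $u$ and $v$ move toward $0$ without changing
sign, and
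\begin{equation}\label{eq:key}
 \frac{d}{dt}\big(|u|+|v|\big)\leq-\frac{L_C}{2}\big(|u|+|v|\big),\qquad
 |\dot s|\leq\frac{L_C}{4}\big(|u|+|v|\big).
\end{equation}
Adding these inequalities shows that $V$ is non-increasing. A solution with
$V(0)<\rho$ thus stays in the compact set $\{V\leq V(0)\}$, so it exists and
satisfies~\eqref{eq:key} for all $t\geq0$. By the first inequality, $u$ and $v$
tend to $0$ exponentially fast. Consequently $\Us_1$ and $\Us_2$ both tend to
$b^2>0$, and part~1 of Definition~\ref{def:neutral} holds with
$\delta=\rho/4$.\qed

\section{Proof of Proposition~\ref{prop:critical}}
\label{app:critical}

Let $l_d=L_C=b$. We follow Appendix~\ref{app:stable}, now with
$\rho=\min\{b,2\eta\}$. For $V<\rho$, Lemma~\ref{lem:utilities} applies, the
equation for $s$ is unchanged, and $n_1,n_2>L_C$. This time
$d(y_1,m_2)=b-u+v/2$ and $d(y_2,m_1)=b+v-u/2$, so
\[
 \dot u=-\frac{n_1}{2}\,u-n_2\Big(u-\frac v2\Big)^+,\qquad
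 \dot v=-\frac{n_2}{2}\,v+n_1\Big(\frac u2-v\Big)^+ .
\]
A positive admissible perturbation has $u=v>0$. While $V<\rho$, the solution
cannot leave the set $0<u\leq v$. Indeed, in this set
$\dot u\geq-(n_1+n_2)u=-4L_Cu$, so $u$ stays positive, and where $u=v$ we have
$\dot v-\dot u=n_1u/2>0$. In this set we also have $\dot u\leq-n_1u/2$ and
$\dot v=-n_2v/2$. So $u$ and $v$ decrease and~\eqref{eq:key} holds. The argument
after~\eqref{eq:key} now gives neutral stability with $\delta=\rho/4$.

For the second statement, Proposition~\ref{prop:unstable} leaves only the cases
$l_d=b\leq L_C$. Start from the admissible perturbation $u=v=\eps$, $s=2\eps$,
where $0<4\eps<\rho$. By~\eqref{eq:key} we have
$|\dot s|\leq-\frac12\frac{d}{dt}(u+v)$, so $s$ travels a total distance of at most
$\eps$. Hence $s(t)\geq\eps$ for all $t\geq0$. Since $\eps$ can be arbitrarily
small, the equilibrium is not stable.\qed

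\end{document}
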